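# A Simpler Analysis of Distributed Backup Placement in Sparse and Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Backup Placement problem, every vertex of an $n$-vertex network without isolated vertices selects a neighbor. The aim is to minimize the load, which is the largest number of times any vertex is selected. Barenboim and Oren gave deterministic constant-factor approximations in the CONGEST model. They take $O(1)$ rounds on graphs of bounded neighborhood independence and $O(\log n)$ rounds on graphs of bounded arboricity. We give short, self-contained proofs of both results.

The main simplification is for sparse graphs. We replace a graph decomposition, a bipartite subroutine and a parallel search for the optimum by one local rule and two short lemmas. For arboricity $a$ and optimal load $t$, the rule reaches load at most $3at$ in $O(\log n)$ rounds. The vertices need a polynomial upper bound on $n$, but need to know neither $a$ nor $t$. For dense graphs, we remove the case analysis from the proof of a known one-round rule.

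We also simplify and strengthen their lower bounds. On unoriented trees, deterministic algorithms need $\Omega(\log n)$ rounds for a constant approximation and $\Omega(\log n/\log\log n)$ rounds for a polylogarithmic one.

## 1 Introduction

Let $G=(V,E)$ be a network on $n$ vertices, none of them isolated. In a *backup placement*, each vertex selects one of its neighbors. The *load* on a vertex is the number of vertices that select it, and the load of the placement is the largest of these numbers. Throughout, $t\ge 1$ denotes the optimal load. A *$\rho$-backup placement* is one whose load is at most $\rho t$. For example, $t=1$ in a clique and $t=n-1$ in a star.

We work in the CONGEST model. Vertices have distinct $O(\log n)$-bit IDs, and each edge carries $O(\log n)$ bits per synchronous round. The *neighborhood independence* of $G$ is the largest size of an independent set inside the neighborhood of a vertex. The *arboricity* of $G$ is the least number of forests whose edge sets partition $E$.

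Halldórsson, Köhler, Patt-Shamir and Rawitz [8] introduced the distributed problem and gave a randomized $O(\log n/\log\log n)$-approximation in polylogarithmic time. Assadi, Bernstein and Langley [1] obtained a constant factor in $O(\log^5 n)$ randomized rounds. A factor of $2+\varepsilon$ is now known in polylogarithmic time, even for unrelated machines [6]. These results hold in general graphs, but do not give the running times considered here.

The main result of Barenboim and Oren [3] consists of two deterministic CONGEST algorithms.

- **Dense graphs** [3, Corollary 2.4.1]. For neighborhood independence $c$, load at most $2c+1$ is achieved in $O(1)$ rounds.
- **Sparse graphs** [3, Theorem 4.1]. For arboricity $a$, load $O(at)$ is achieved in $O(\log n)$ rounds. The vertices know $a$ and a polynomial estimate of $n$, and need not know $t$.

The same authors later simplified the dense part to a one-round rule with load at most $c$ [4]. For the sparse part, we know of no earlier proof simpler than the original. A journal article [5] also treats both graph families. We have not seen its full text, and our comparisons refer to the arXiv versions of [3] and [4].

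We prove both parts at full strength, as well as the lower bounds of [3], without invoking any outside result. Table 1 compares the proofs. The sparse part and the lower bounds receive new arguments. In the dense part the gain is small: the algorithm is that of [4], and only its analysis is shortened.

| Result | Previous proof | Proof given here |
|---|---|---|
| Dense graphs | Load $c$. Three cases for the order of the IDs [4]. | Load $c$. The same rule, with no cases. |
| Sparse graphs | Load $O(at)$, with $a$ known. An $H$-partition, three classes of vertices, a bipartite subroutine, and $\log n$ parallel guesses of $t$ [3]. | Load $3at$, with $a$ unknown. One rule for all vertices, in one execution. |
| Lower bounds | $\Omega(\log n)$ for the optimum. Separately, $\Omega(\sqrt{\log n/\log\log n})$ for approximation, using the vertex cover bound of [9]. See [3]. | $\Omega(\log n)$ for constant factors and $\Omega(\log n/\log\log n)$ for polylogarithmic ones, by one averaging argument. |

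*Table 1: Previous and present proofs. All entries concern deterministic algorithms.*

### 1.1 Upper-Bound Techniques

The sparse algorithm of [3] first splits the vertices into $O(\log n)$ layers, using the $H$-partition of Barenboim and Elkin [2]. Two classes of vertices make their selections from this structure. The third class is passed to a peeling procedure for bipartite graphs with small degrees on one side. That procedure depends on $t$, so it is run for $\log n$ guesses, whose outputs are merged. Finally, the optimum of the bipartite instance is compared with that of $G$.

Two observations make these stages unnecessary. First, sparsity is needed only to show that few vertices have many neighbors in a given set. This count can be made in $G$ itself, with forests that appear only in the analysis. Second, no threshold has to be guessed. Each vertex announces a load that it can guarantee, and each vertex follows the best announcement it has heard. It turns out that all vertices that end up at the same neighbor chose it in the same phase. Hence there are no loads from different stages to add up.

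Several ingredients are borrowed. Using the optimal solution to prove that an unfinished set halves is the idea of [3, Lemma 3.1]. Counting high-degree vertices by arboricity is standard (see, e.g., [2]). The announced number is an $h$-index, the operation that Montresor, De Pellegrini and Miorandi [10] iterate to compute $k$-cores. Chan, Sozio and Sun [7] use logarithmically many rounds of such an iteration to approximate min-max edge orientation, a balancing problem in which every item has two possible locations. Our contribution is the selection rule for backup placement and its direct analysis.

### 1.2 Lower-Bound Techniques

As in [3], we use a tree in which every leaf is an only child, so that the optimal load is at most $2$. We obtain it by subdividing each edge of a $d$-regular tree. A subdivision vertex far from the leaves sees the same structure in both directions. By the standard symmetry argument for random IDs, it selects each direction with probability $1/2$. The root therefore has expected load $d/2$. Subdivision is the usual way to view edge orientation as an assignment problem, and related lower bounds for edge orientation appear in [7].

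## 2 Backup Placement in Dense Graphs

We use the *next-modulo* rule of [4]. Picture the vertices on a circle, in clockwise order of increasing ID. Each vertex walks clockwise and selects the first neighbor it meets.

**Algorithm 1: Next-Modulo [4]** (code for a vertex $u$)

1. Exchange IDs with all neighbors.
2. Select the neighbor with the least ID above $ID(u)$. If there is none, select the neighbor with the least ID.

As in [4], the point is that adjacent vertices never make the same selection.

**Theorem 2.1.** *In a graph of neighborhood independence $c$, Algorithm 1 computes a backup placement of load at most $c$ in one CONGEST round.*

*Proof.* Of any two vertices that select $v$, one passes the other on its clockwise walk to $v$. It did not stop there, so the two are not adjacent. Thus the vertices that select $v$ form an independent set of neighbors of $v$, and there are at most $c$ of them. ∎

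## 3 Backup Placement in Graphs of Bounded Arboricity

Assume that the vertices know a number $N$ with $n\le N\le n^{O(1)}$. It is used only to decide when to stop.

Each vertex $u$ keeps a *price* $p(u)$, which will bound the load on the neighbor it has selected. In every phase, each vertex sends one *offer* to all its neighbors. The offer is the least number $k$ that would lower the price of at most $k$ of them. A vertex changes its selection only when it receives an offer strictly below its price.

**Algorithm 2: Lowest-Offer** (executed by all vertices in parallel)

Initially $p(u)=\infty$ for every $u$. Repeat the following phase $\lfloor\log_2 N\rfloor+1$ times.

1. Each vertex $v$ learns the prices of its neighbors. It offers all of them the least positive integer $k$ such that at most $k$ of these prices exceed $k$.
2. Each vertex $u$ looks at the lowest offer it has just received, breaking ties arbitrarily. If this offer is below $p(u)$, then $u$ *accepts* it: $u$ selects the sender in place of any earlier selection, and sets $p(u)$ to the offer.

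An offer never exceeds the degree of its sender, so every vertex has a selection after the first phase. From then on, $p(u)$ is the lowest offer that $u$ has ever received. The first lemma shows that prices bound loads, and the second shows that prices fall quickly.

**Lemma 3.1.** *If the final selection of $u$ is $v$, then the final load on $v$ is at most the final price of $u$.*

*Proof.* Let $k$ be the final price of $u$, and let $i$ be the phase in which $u$ accepted this offer from $v$. After phase $i$, all neighbors of $v$ have price at most $k$. A later offer of $v$ could therefore be accepted only if it were below $k$, and such an offer would have lowered $p(u)$. So $i$ is the last phase in which anyone accepts an offer of $v$.

This description of $i$ does not depend on $u$. Hence every vertex whose final selection is $v$ accepted the offer $k$ in phase $i$. Each of them began that phase with price above $k$, and by step 1 at most $k$ neighbors of $v$ did so. ∎

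Let $a$ be the arboricity of $G$. Call a vertex *expensive* if its price exceeds $3at$.

**Lemma 3.2.** *Every phase at least halves the number of expensive vertices.*

*Proof.* Let $U$ and $U'$ be the sets of expensive vertices before and after the phase. Let $W$ be the set of vertices with more than $3at$ neighbors in $U$.

A vertex outside $W$ offers at most $3at$, so none of its neighbors stays expensive. Thus all neighbors of vertices of $U'$ lie in $W$. In particular, an optimal placement maps $U'$ into $W$, and so
$$|U'|\le t\,|W|.$$

Partition $E$ into $a$ forests and root their trees. Every edge now joins a child to a parent, and every vertex has at most $a$ parents. Each vertex of $W$ therefore has at least $3at-a\ge 2at$ children in $U$. Counting the pairs formed by a child in $U$ and one of its parents in $W$ gives
$$2at\,|W|\le a\,|U|.$$
Together, the two inequalities give $|U'|\le |U|/2$. ∎

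**Theorem 3.3.** *Let $G$ have arboricity $a$ and optimal load $t$. Given only a polynomial upper bound on $n$, Algorithm 2 deterministically computes a backup placement of load at most $3at$ in $O(\log n)$ CONGEST rounds.*

*Proof.* There are more than $\log_2 n$ phases, so by Lemma 3.2 no vertex is expensive at the end. By Lemma 3.1, every load is at most $3at$. Each of the $O(\log n)$ phases takes two rounds, and each message is either $\infty$ or an integer below $n$. ∎

The bipartite result [3, Theorem 3.5], which was a step in the original proof, is now a special case.

**Corollary 3.4.** *Let $G$ be bipartite, with all degrees on one side at most $a$. Given a polynomial upper bound on $n$, Algorithm 2 achieves load at most $3at$ in $O(\log n)$ rounds.*

*Proof.* Let each vertex on that side give its edges distinct numbers from $\{1,\dots,a\}$. The edges with a given number form a forest of stars, so the arboricity is at most $a$. ∎

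## 4 Lower Bounds

One argument covers both exact and approximate placement. It applies even if the vertices know $n$ and messages have unlimited size.

**Theorem 4.1.** *Let $\rho\ge1$, $h\ge2$ and $n\ge(5\rho)^{h+1}$ be integers. Every deterministic algorithm that computes a $\rho$-backup placement in all unoriented $n$-vertex trees needs at least $h$ rounds.*

*Proof.* Put $d=5\rho$. Take the tree with root $r$ in which all non-leaves have degree $d$ and all leaves have depth $h$, and subdivide every edge once. The result has at most $2(1+d+\dots+d^h)\le 4d^h\le n$ vertices. Extend one leaf into a path, so that there are exactly $n$ vertices. The root is used only in the analysis.

Every leaf of this tree is an only child. If each leaf selects its parent and each other vertex selects a child, all loads are at most $2$. So the algorithm must produce load at most $2\rho$.

Suppose that it runs in fewer than $h$ rounds. Assign the IDs $1,\dots,n$ uniformly at random, and independently number the ports of each vertex uniformly at random. Let $u$ be one of the $d$ neighbors of $r$. It has degree $2$, and its selection is determined by the labeled ball of radius $h$ around it.

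This ball reaches only depth $h+1<2h$. It therefore agrees, including degrees, with the ball around a subdivision vertex in the subdivided infinite $d$-regular tree. Hence it has a degree-preserving automorphism that fixes $u$ and exchanges its two neighbors. The automorphism preserves the distribution of the labels, so $u$ selects $r$ with probability exactly $1/2$.

The expected load on $r$ is thus $d/2>2\rho$, and the algorithm fails for some labeling. ∎

Taking $h=\lfloor \log n/\log(5\rho)\rfloor-1$ for large $n$ gives the following bounds. The first shows that the running time in Theorem 3.3 is asymptotically optimal, already for $a=1$.

**Corollary 4.2.** *On unoriented trees, deterministic algorithms need $\Omega(\log n)$ rounds to compute an optimal backup placement or any constant-factor approximation. They need $\Omega(\log n/\log\log n)$ rounds for any polylogarithmic factor.*
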